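# A Triangle-Inequality Proof of the Deepest Minimum Theorem for Biased Affine Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Deepest Minimum Criterion (DMC) selects the affine transformation of an unbiased estimator that has least variance among those that improve on it over a given region. Its solution is known in closed form when the covariance matrix is constant and positive definite and the region is an ellipsoid whose squared semi-axes are all at least the trace of that matrix. A short proof of this theorem, including uniqueness, is given under the same hypotheses. In a suitable basis, generally not orthogonal, the variance is a sum of squared lengths, and the triangle inequality bounds each length. No Lagrange multiplier, duality theorem or earlier result on the DMC is used. Under these hypotheses, the same bound also yields the known Min-Max estimator.**

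***Index Terms*—Affine estimators, deepest minimum criterion, ellipsoidal constraints, minimax estimation, positive definite matrices.**

## I. Introduction

WHEN a parameter is known to lie in a bounded region, an unbiased estimator can be improved by shrinking it toward that region. Among the rules proposed for choosing an affine shrinkage are the Min-Max (MM) strategy [3], the Linear Matrix Inequality (LMI) strategy [4] and the Deepest Minimum Criterion (DMC) [2]. Gama, Casaglia and Cernuschi-Frías [1] give closed forms for all three when the covariance is constant and the region is a sufficiently large ellipsoid. Their Theorem 1, the solution of the DMC problem, is the subject of this paper.

Two earlier proofs of that theorem are known to the author. The original one [2, Main Theorem] is, as described in [1], a geometric construction supported by several preliminary theorems. The more direct one [1, Section III] verifies the Karush-Kuhn-Tucker (KKT) conditions of a convex matrix program. It takes its only delicate step, the positive semidefiniteness of the multiplier, from [2, Theorem 2].

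The related Min-Max problem has a longer history. Characterizations and explicit solutions for ellipsoids go back to Läuter [5] and Hoffmann [6]; see also [7], [8]. For diagonal models, as in Pinsker's work [9], it is standard to fix the worst-case bias and shrink each coordinate as far as that bias allows. That idea is borrowed here, together with the classical simultaneous diagonalization of two quadratic forms. Splitting a quadratic cost along the eigenvectors of the optimal map is also familiar from lower bounds for the Wasserstein distance [10]. The observation added here is that the coordinatewise argument solves the DMC problem even when the covariance and the ellipsoid have no common axes, because the argument does not need orthogonal directions.

The paper proceeds as follows. First, the model is set up (Section II). Second, the DMC theorem is proved, and the proof is compared with the KKT proof (Section III). Third, the MM solution is deduced from the same lemma (Section IV). Fourth, the LMI solution, whose proof was already elementary, is included for completeness (Section V). An example and conclusions follow in Sections VI and VII. None of the three closed forms is new.

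Boldface capitals denote real $M\times M$ matrices, boldface lowercase letters denote vectors in $\mathbb R^M$, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $\mathbf X\le\mathbf Y$ means that $\mathbf x^T\mathbf X\mathbf x\le\mathbf x^T\mathbf Y\mathbf x$ for every $\mathbf x$. Symmetric positive definite is abbreviated s.p.d., and square roots of s.p.d. matrices are taken to be s.p.d.

## II. Affine Biased Estimation

Let $\mathbf h_U$ be an unbiased estimator of $\boldsymbol\theta\in\mathbb R^M$ whose covariance matrix $\boldsymbol\Sigma$ is s.p.d. and independent of $\boldsymbol\theta$. Its mean squared error (MSE) is $\tau=\operatorname{tr}[\boldsymbol\Sigma]$. The MSE of $\mathbf h_B=\mathbf A\mathbf h_U+\mathbf b$ is its variance plus its squared bias:

$$\mathrm{MSE}(\boldsymbol\theta)=v(\mathbf A)+\|(\mathbf I-\mathbf A)\boldsymbol\theta-\mathbf b\|^2,\qquad v(\mathbf A)=\operatorname{tr}[\mathbf A\boldsymbol\Sigma\mathbf A^T]\ge0. \tag{1}$$

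The parameter lies in the *validation-ellipsoid*

$$\mathcal V=\{\boldsymbol\theta_F+\mathbf x:\ \mathbf x^T\mathbf F\mathbf x\le1\},$$

where $\mathbf F$ is s.p.d. Sections III and IV use the standing hypothesis of [1, (13)],

$$\mathbf F\le\mathbf I/\tau, \tag{2}$$

which says that $\mathcal V$ contains a ball of radius $\sqrt\tau$.

The closed forms are written in terms of

$$\mathbf S=(\boldsymbol\Sigma\mathbf F\boldsymbol\Sigma)^{1/2},\qquad \mathbf C=\mathbf S\boldsymbol\Sigma^{-1},\qquad s=\operatorname{tr}[\mathbf S]>0,\qquad t=\operatorname{tr}[\boldsymbol\Sigma\mathbf F]>0.$$

The matrix $\mathbf C$ is invertible, and multiplying out gives

$$\mathbf C^T\mathbf C=\mathbf F,\qquad v(\mathbf I-r\mathbf C)=\tau-2rs+r^2t\quad(r\in\mathbb R). \tag{3}$$

## III. The Deepest Minimum Optimality Criterion

The problem solved in [1, Theorem 1] is the following.

*E-DMC-Problem:* Minimize $v(\mathbf A)$ over all matrices $\mathbf A$, symmetric or not, such that $\det(\mathbf I-\mathbf A)\ne0$, $v(\mathbf A)<\tau$ and

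$$(\mathbf I-\mathbf A)^T(\mathbf I-\mathbf A)\le(\tau-v(\mathbf A))\,\mathbf F. \tag{4}$$

### A. Closed Form Solution for the DMC Strategy

*Lemma 1:* ***Variance Bound.*** Let $r\ge0$ and suppose that

$$(\mathbf I-\mathbf A)^T(\mathbf I-\mathbf A)\le r^2\mathbf F\le\mathbf I. \tag{5}$$

Then $v(\mathbf A)\ge v(\mathbf I-r\mathbf C)$, with equality only if $\mathbf A=\mathbf I-r\mathbf C$.

*Proof:* Take an orthonormal eigenbasis $\mathbf q_1,\dots,\mathbf q_M$ of the s.p.d. matrix $\boldsymbol\Sigma^{-1/2}\mathbf S\boldsymbol\Sigma^{-1/2}$, with eigenvalues $\lambda_i>0$. The vectors $\mathbf u_i=\boldsymbol\Sigma^{1/2}\mathbf q_i$ form a basis with $\sum_i\mathbf u_i\mathbf u_i^T=\boldsymbol\Sigma$. Thus

$$\mathbf C\mathbf u_i=\mathbf S\boldsymbol\Sigma^{-1/2}\mathbf q_i=\lambda_i\mathbf u_i,\qquad v(\mathbf Z)=\sum_i\|\mathbf Z\mathbf u_i\|^2\quad\text{for every }\mathbf Z.$$

Since $\mathbf F=\mathbf C^T\mathbf C$, evaluating (5) at $\mathbf u_i$ and taking square roots gives

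$$\|\mathbf u_i-\mathbf A\mathbf u_i\|\le r\lambda_i\|\mathbf u_i\|\le\|\mathbf u_i\|.$$

In particular $r\lambda_i\le1$, and the triangle inequality yields

$$\|\mathbf A\mathbf u_i\|\ge(1-r\lambda_i)\|\mathbf u_i\|=\|(\mathbf I-r\mathbf C)\mathbf u_i\|. \tag{6}$$

Squaring and summing over $i$ proves the bound.

Equality requires equality in (6) for every $i$. Then $\mathbf A\mathbf u_i$ is the unique point of least norm in the ball of center $\mathbf u_i$ and radius $r\lambda_i\|\mathbf u_i\|$, namely $(1-r\lambda_i)\mathbf u_i$. So $\mathbf A$ and $\mathbf I-r\mathbf C$ agree on a basis. □

*Theorem 1:* ***DMC Solution*** ([1, Theorem 1], [2]). Let $\boldsymbol\Sigma$ and $\mathbf F$ be s.p.d. and satisfy (2), and put $\beta=2s/(1+t)$. The E-DMC-Problem has the unique solution

$$\mathbf A_D^\star=\mathbf I-\beta\mathbf C=\mathbf I-\frac{2\operatorname{tr}[(\boldsymbol\Sigma\mathbf F\boldsymbol\Sigma)^{1/2}]}{1+\operatorname{tr}[\boldsymbol\Sigma\mathbf F]}\,(\boldsymbol\Sigma\mathbf F\boldsymbol\Sigma)^{1/2}\boldsymbol\Sigma^{-1},$$

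and its optimal value is $\tau-\beta^2$.

*Proof:* By (3), $\tau-v(\mathbf A_D^\star)=2\beta s-\beta^2t=\beta^2>0$. Hence both sides of (4) equal $\beta^2\mathbf F$, and since $\beta\mathbf C$ is invertible, $\mathbf A_D^\star$ is feasible.

Let $\mathbf A$ be any feasible matrix, and write $v(\mathbf A)=\tau-r^2$ with $0<r\le\sqrt\tau$. Then (4) and (2) give (5), so Lemma 1 and (3) give

$$\tau-r^2\ge\tau-2rs+r^2t,\qquad\text{that is,}\qquad r\le\beta. \tag{7}$$

Therefore $v(\mathbf A)\ge\tau-\beta^2$. If $v(\mathbf A)=\tau-\beta^2$, then $r=\beta$ and equality holds in Lemma 1, so $\mathbf A=\mathbf A_D^\star$. □

This completes the proof of the main theorem. The lower bound did not use $\det(\mathbf I-\mathbf A)\ne0$, and a matrix with $v(\mathbf A)\ge\tau$ cannot be optimal. So $\mathbf A_D^\star$ is also the unique minimizer under (4) alone, which is the form [1, (15)] of the problem.

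### B. The Optimal Offset and the Weighted MSE

In its original form, the criterion also chooses $\mathbf b$. In [1], that step is quoted from [2]. It follows from a standard symmetrization: with $\mathbf d=(\mathbf I-\mathbf A)\boldsymbol\theta_F-\mathbf b$, equation (1) gives

$$\tfrac12\big[\mathrm{MSE}(\boldsymbol\theta_F+\mathbf x)+\mathrm{MSE}(\boldsymbol\theta_F-\mathbf x)\big]=v(\mathbf A)+\|(\mathbf I-\mathbf A)\mathbf x\|^2+\|\mathbf d\|^2. \tag{8}$$

*Corollary 1:* ***DMC Estimator.*** Assume (2). Among the pairs $(\mathbf A,\mathbf b)$ with $\mathrm{MSE}(\boldsymbol\theta)\le\tau$ throughout $\mathcal V$, the unique minimizer of $v(\mathbf A)$ is $\mathbf A_D^\star$ together with $\mathbf b_D^\star=(\mathbf I-\mathbf A_D^\star)\boldsymbol\theta_F$.

*Proof:* The stated pair has $\mathrm{MSE}(\boldsymbol\theta_F+\mathbf x)=\tau-\beta^2+\beta^2\mathbf x^T\mathbf F\mathbf x$, so it is feasible. For any feasible pair, (8) gives

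$$\|(\mathbf I-\mathbf A)\mathbf x\|^2+\|\mathbf d\|^2\le\tau-v(\mathbf A)\qquad\text{whenever }\mathbf x^T\mathbf F\mathbf x=1.$$

By homogeneity, (4) holds. Hence $v(\mathbf A)\ge v(\mathbf A_D^\star)$, with equality only for $\mathbf A=\mathbf A_D^\star$. In that case the last display reads $\beta^2+\|\mathbf d\|^2\le\beta^2$, so $\mathbf d=\mathbf 0$. □

An MSE weighted by an s.p.d. matrix $\mathbf W$, as allowed in [2], needs no separate argument. Multiplying the parameter and both estimators by $\mathbf W^{1/2}$ gives the unweighted problem for $\mathbf W^{1/2}\boldsymbol\Sigma\mathbf W^{1/2}$ and $\mathbf W^{-1/2}\mathbf F\mathbf W^{-1/2}$. Hypothesis (2) then reads $\mathbf F\le\mathbf W/\operatorname{tr}[\mathbf W\boldsymbol\Sigma]$.

### C. Comparison With the KKT Proof

The proof in [1] establishes matrix convexity of the constraint, differentiates a Lagrangian, solves for a matrix multiplier, and checks complementary slackness and primal and dual feasibility. It also needs the value of $\beta$ in advance. The proof above uses one diagonalization and the triangle inequality, and $\beta$ comes out of the scalar inequality (7).

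The step that [1] imports from [2] can be located exactly. In terms of the vectors of Lemma 1, the multiplier [1, (21)] is

$$\frac{2}{1+t}\sum_i\Big(\frac1{\beta\lambda_i}-1\Big)\mathbf u_i\mathbf u_i^T.$$

Its semidefiniteness is therefore the estimate $\beta\lambda_i\le1$ on the closed form. The present proof needs $r\lambda_i\le1$ only when $r^2=\tau-v(\mathbf A)$. That is immediate from (2), because a variance is nonnegative.

## IV. The Min-Max Optimality Criterion

The MM strategy minimizes $f(\mathbf A,\mathbf b)=\max_{\boldsymbol\theta\in\mathcal V}\mathrm{MSE}(\boldsymbol\theta)$ over all pairs $(\mathbf A,\mathbf b)$. In [1], it is solved by a separate geometric argument and checked against the KKT conditions of [3]. Lemma 1 replaces both.

*Theorem 2:* ***Min-Max Solution*** ([1, (27)]). Let $\boldsymbol\Sigma$ and $\mathbf F$ be s.p.d. and satisfy (2), and put $\gamma=s/(1+t)$. The unique minimizer of $f$ is

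$$\mathbf A_M^\star=\mathbf I-\gamma\mathbf C,\qquad\mathbf b_M^\star=\gamma\mathbf C\boldsymbol\theta_F,$$

and the minimum is $f^\star=\tau-s^2/(1+t)$.

*Proof:* By (1) and (3), the stated pair has $f=\tau-2\gamma s+\gamma^2t+\gamma^2=f^\star$.

Suppose that $f(\mathbf A,\mathbf b)\le f^\star$, and let $r$ be the maximum of $\|(\mathbf I-\mathbf A)\mathbf x\|$ subject to $\mathbf x^T\mathbf F\mathbf x=1$. By (8), $v(\mathbf A)+r^2+\|\mathbf d\|^2\le f^\star<\tau$. Thus $r^2<\tau$, and (5) follows from the definition of $r$ and (2). Lemma 1 and (3) give

$$f^\star\ge v(\mathbf A)+r^2+\|\mathbf d\|^2\ge f^\star+(1+t)(r-\gamma)^2+\|\mathbf d\|^2.$$

Hence $r=\gamma$, $\mathbf d=\mathbf 0$, and equality holds in Lemma 1. These three facts determine the stated pair. □

The relation $\beta=2\gamma$, noted in [1], has a simple meaning here. For the centered estimator with matrix $\mathbf I-r\mathbf C$, the worst-case gain over $\mathbf h_U$ is the parabola $2rs-(1+t)r^2$. The MM strategy selects its vertex, and the DMC selects its positive root.

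## V. The LMI Criterion

No simplification is claimed in this section. The LMI strategy [4], [1, (46)] uses the estimators

$$\mathbf h_B=(\mathbf I-\mathbf B)\mathbf h_U+\mathbf B\bar{\boldsymbol\theta},\qquad\mathbf B=\boldsymbol\Sigma(\boldsymbol\Sigma+\mathbf P)^{-1},\qquad\mathbf P\ge\mathbf 0.$$

*LMI-Problem:* Minimize $\operatorname{tr}[\mathbf P]$ over $(\mathbf P,\bar{\boldsymbol\theta})$, subject to

$$(\mathbf I-\mathbf B)\boldsymbol\Sigma(\mathbf I-\mathbf B)^T+\mathbf B(\boldsymbol\theta-\bar{\boldsymbol\theta})(\boldsymbol\theta-\bar{\boldsymbol\theta})^T\mathbf B^T\le\boldsymbol\Sigma\quad\text{for all }\boldsymbol\theta\in\mathcal V. \tag{9}$$

*Theorem 3:* ***LMI Solution*** ([1, Theorem 2]). Let $\boldsymbol\Sigma$ and $\mathbf F$ be s.p.d. with $\mathbf F\le\boldsymbol\Sigma^{-1}$. The unique solution is $\mathbf P^\star=(\mathbf F^{-1}-\boldsymbol\Sigma)/2$ with $\bar{\boldsymbol\theta}=\boldsymbol\theta_F$, so that $\mathbf B_L^\star=2\boldsymbol\Sigma(\mathbf F^{-1}+\boldsymbol\Sigma)^{-1}$.

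*Proof:* Multiplying (9) by $\mathbf B^{-1}$ on the left and by its transpose on the right gives the equivalent condition

$$(\boldsymbol\theta-\bar{\boldsymbol\theta})(\boldsymbol\theta-\bar{\boldsymbol\theta})^T\le\boldsymbol\Sigma+2\mathbf P\quad\text{for all }\boldsymbol\theta\in\mathcal V.$$

Evaluate this at a vector $\mathbf y$ and maximize over $\mathcal V$ by the Cauchy-Schwarz inequality. The condition becomes

$$\Big(|\mathbf y^T(\boldsymbol\theta_F-\bar{\boldsymbol\theta})|+\sqrt{\mathbf y^T\mathbf F^{-1}\mathbf y}\Big)^2\le\mathbf y^T(\boldsymbol\Sigma+2\mathbf P)\mathbf y\quad\text{for all }\mathbf y.$$

This forces $\mathbf P\ge\mathbf P^\star$, and hence $\operatorname{tr}[\mathbf P]>\operatorname{tr}[\mathbf P^\star]$ unless $\mathbf P=\mathbf P^\star$. For $\mathbf P=\mathbf P^\star$, it holds exactly when $\bar{\boldsymbol\theta}=\boldsymbol\theta_F$. Finally, $\mathbf P^\star\ge\mathbf 0$ by hypothesis. □

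## VI. Illustrative Example

Consider the noncommuting matrices

$$\boldsymbol\Sigma=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad\mathbf F=\frac1{25}\begin{bmatrix}1&1\\1&5\end{bmatrix}.$$

Here $\tau=3$, and (2) holds because $\operatorname{tr}[\mathbf F]=6/25<1/3$. Direct computation gives $s=1$, $t=9/25$, $\beta=25/17$ and

$$\mathbf S=\frac15\begin{bmatrix}3&2\\2&2\end{bmatrix},\qquad\mathbf C=\frac15\begin{bmatrix}1&1\\0&2\end{bmatrix},\qquad\mathbf A_D^\star=\frac1{17}\begin{bmatrix}12&-5\\0&7\end{bmatrix}.$$

The basis of Lemma 1 is $\mathbf u_1=(1,0)^T$, $\mathbf u_2=(1,1)^T$, with $\lambda_1=1/5$ and $\lambda_2=2/5$. These vectors meet at $45^\circ$, and neither is an eigenvector of $\boldsymbol\Sigma$ or $\mathbf F$. The optimal matrix moves each straight toward the origin, scaling them by $12/17$ and $7/17$. Accordingly,

$$v(\mathbf A_D^\star)=(12/17)^2+2\,(7/17)^2=242/289=\tau-\beta^2.$$

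## VII. Conclusion

For a constant s.p.d. covariance and an ellipsoid satisfying $\mathbf F\le\mathbf I/\operatorname{tr}[\boldsymbol\Sigma]$, the DMC problem reduces to finding the point of least norm in each of $M$ balls. The single matrix $\mathbf I-r\mathbf C$ reaches all these points at once, so only a quadratic inequality in $r$ remains. This proves the DMC closed form and its uniqueness without optimization theory, and the same reduction gives the Min-Max closed form.
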